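\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\alg}{\textsc{Politex}\xspace}
\newcommand{\eealg}{\textsc{EE-Politex}\xspace}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Regret}{\mathfrak{R}}
\newcommand{\PR}{\overline{\mathfrak{R}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cH}{\mathcal{H}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{A Short Regret Proof for Exploration-Enhanced Politex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \eealg, a policy iteration method for average-cost problems in which one exploratory policy is known. Its $\widetilde O(T^{4/5}+\eps_0T)$ regret bound was derived from the \alg theorem and from concentration bounds for Markov chains. We prove it in less than a page, for the same algorithm and under the same hypotheses, using only Hoeffding's lemma and the Azuma--Hoeffding inequality. The idea is to treat the cost of an entire phase as one bounded random variable, so that only its mean has to be computed. The pseudo-regret bound also loses its dependence on the number of states. With the same two tools we then prove the rate for least-squares Monte Carlo estimation on a single trajectory, which closes a gap in the original analysis.
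\end{abstract}

\section{Introduction}

This paper concerns the regret of model-free policy iteration in average-cost Markov decision processes (MDPs) with approximate value functions. The \alg algorithm \citep{politex} runs exponential weights on action-value estimates. Its guarantees with linear features, and the faster rates obtained later \citep{hao,wei,lazic}, need the learner's own policies to excite the features. \citet{ee}, henceforth ALSW, ask this of one known policy only. Their algorithm, \eealg, alternates between that policy and the current one. Their main result is that value estimates with error $\eps_0+\widetilde O(m^{-1/2})$ from $m$ rollouts lead to regret $\widetilde O(T^{4/5}+\eps_0T)$ with high probability.

Their proof splits the regret into four terms. One is bounded by quoting the \alg theorem, which involves a union bound over states. Two more measure how realized costs fluctuate around long-run averages. These are controlled by a Doob martingale of state-action visit counts within each run of a policy, a second concentration step across runs, and a union bound.

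We show that the fluctuations within a phase need no analysis. With $n$ phases, the bound for exponential weights already contains a term of order $T/\sqrt n$. The total cost of a phase is trivially at most $T/n$ in absolute value, so the sum of the $n$ totals is within about $T/\sqrt n$ of the sum of their conditional means. Nothing is gained by proving more. What remains of the Markov chain analysis is one geometric series. The other half of the proof is the classical argument of \citet{evendar}, which we write out in full.

ALSW also apply their result to a least-squares Monte Carlo (LSMC) estimator. This step needs a new argument, because under their schedule the error of that estimator in a single phase does not tend to zero. The same observation supplies one: noise of constant size in each phase is affordable if it is centered. We obtain the claimed rate for their estimator, and we drop their assumption that the regression states are independent stationary samples.

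\section{Background}

\subsection{Problem definition}

The MDP has finitely many states, $A\ge2$ actions, a transition kernel $P$ and, as in the proofs of ALSW, costs $|c(x,a)|\le1$. A policy $\pi$ induces transition matrices $P_\pi$ on states and $H_\pi$ on state-action pairs. We write $\mu\otimes\pi$ for the distribution $\mu(x)\pi(a|x)$, and $\norm{f}_\nu^2=\langle\nu,f^2\rangle$. If $(x_t,a_t)$ is the trajectory of the learner and $(x_t^*,a_t^*)$ that of a fixed baseline policy $\pi^*$, the regret is
\[
\Regret_T=\sum_{t=1}^T c(x_t,a_t)-\sum_{t=1}^T c(x_t^*,a_t^*).
\]
The following two assumptions are those of ALSW.

\begin{assumption}[Single recurrent class]\label{a1}
Every $P_\pi$ is irreducible.
\end{assumption}

\begin{assumption}[Uniform mixing]\label{a2}
Every $P_\pi$ has a stationary distribution $\mu_\pi$, and for some $\kappa>0$ we have $\norm{(\mu-\mu_\pi)^\top P_\pi}_1\le e^{-1/\kappa}\norm{\mu-\mu_\pi}_1$ for all policies $\pi$ and distributions $\mu$.
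\end{assumption}

Let $\nu_\pi=\mu_\pi\otimes\pi$, and let $\lambda_\pi=\langle\nu_\pi,c\rangle$ be the average cost. For the baseline we write $\mu^*,\nu^*,\lambda^*$. By Assumption~\ref{a2}, for every initial distribution $\mu$,
\begin{equation}\label{eq:mix}
\norm{\mu^\top P_\pi^k-\mu_\pi^\top}_1\le2e^{-k/\kappa},
\qquad
\sum_{k\ge0}2e^{-k/\kappa}\le K:=2(1+\kappa).
\end{equation}

We use two textbook inequalities \citep[Lemmas A.1 and A.7]{cbl}. \emph{Hoeffding's lemma} states that $\log\E e^{-\eta X}\le-\eta\E X+\eta^2B^2/8$ if $X$ lies in an interval of length $B$. The \emph{Azuma--Hoeffding inequality} states that if $X_1,\dots,X_N$ are adapted to a filtration $(\mathcal F_k)$ and $|X_k|\le B$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:azuma}
\Big|\frac1N\sum_{k=1}^N\big(X_k-\E[X_k\mid\mathcal F_{k-1}]\big)\Big|
\le B\sqrt{\frac{2\log(2/\delta)}{N}}.
\end{equation}

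\subsection{Action-value estimation}

The action-value function of $\pi$ is $Q_\pi=\sum_{k\ge0}H_\pi^k(c-\lambda_\pi\mathbf1)$. By \eqref{eq:mix}, the term with index $k\ge1$ is bounded by $2e^{-(k-1)/\kappa}$. Hence $\norm{Q_\pi}_\infty\le K+2$, and shifting the series gives the Bellman equation
\begin{equation}\label{eq:bellman}
H_\pi Q_\pi-Q_\pi=\lambda_\pi\mathbf1-c.
\end{equation}

Section~\ref{sec:ee} allows any estimator of $Q_\pi$. Section~\ref{sec:ls} uses estimates $\Psi w$, where the rows $\psi(x,a)\in\mathbb R^d$ of $\Psi$ are scaled to have Euclidean norm at most one. Let $\pi_e$ be the exploration policy, $\mu_e$ its stationary distribution, $u$ the uniform policy, and $\nu=\mu_e\otimes u$.

\begin{assumption}[Excited features]\label{a3}
$\Sigma:=\E_\nu[\psi\psi^\top]\succeq\sigma I$ for some $\sigma>0$.
\end{assumption}

ALSW state this with $\nu_{\pi_e}$ in place of $\nu$. Since $\nu\ge\nu_{\pi_e}/A$, their version implies ours with constant $\sigma/A$.

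\section{Exploration-enhanced \alg}\label{sec:ee}

Algorithm~\ref{alg} runs for $n$ phases. Each phase has $m$ blocks of $s'+1+s$ steps, so $T=nm(s'+1+s)$. The schedule of ALSW, with the uniform action counted in the block length, is
\begin{equation}\label{eq:schedule}
n=m=T^{2/5},\qquad s'=\lceil\log T\rceil,\qquad s'+1+s=T^{1/5}.
\end{equation}
When using it we take $T$ to be a fifth power with $s\ge1$. Rounding the horizon up to such a value changes the regret by $O(T^{4/5})$.

\begin{algorithm}[t]
\caption{\eealg \citep{ee}}\label{alg}
\begin{algorithmic}
\FOR{phase $i=1,\dots,n$}
\STATE Let $\pi_i(a|x)\propto\exp\big(-\eta\sum_{k=1}^{i-1}\widehat Q_k(x,a)\big)$
\FOR{block $j=1,\dots,m$}
\STATE Follow $\pi_e$ for $s'$ steps
\STATE Play one uniformly random action; call this state-action pair $z_{ij}$
\STATE Follow $\pi_i$ for $s$ steps (the rollout)
\ENDFOR
\STATE Form an estimate $\widehat Q_i$ of $Q_{\pi_i}$ from the data of the phase
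\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret of \eealg}

The pseudo-regret of the rollout steps is $\PR_T=ms\sum_{i=1}^n(\lambda_{\pi_i}-\lambda^*)$. The next theorem contains both Theorem~3.1 of ALSW and the regret bound that they deduce from it. It holds for all $n,m,s,s'$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{a2} hold and let $\delta\in(0,1)$. Suppose that for each $i$, with probability at least $1-\delta/(2n)$, the values of $\widehat Q_i$ lie in an interval of length $Q_{\max}$ and
\[
\norm{Q_{\pi_i}-\widehat Q_i}_{\nu^*}\le\eps,\qquad
\norm{Q_{\pi_i}-\widehat Q_i}_{\mu^*\otimes\pi_i}\le\eps .
\]
If $\eta=\sqrt{8\log(A)/n}/Q_{\max}$, then with probability at least $1-\delta$,
\begin{align}
\PR_T&\le2T\eps+\sqrt n\,ms\,Q_{\max}\sqrt{\log(A)/2},\label{eq:pseudo}\\
\Regret_T&\le2T\eps+\frac T{\sqrt n}\Big(Q_{\max}\sqrt{\log(A)/2}+\sqrt{8\log(8/\delta)}\Big)+2nm(s'+1+K).\label{eq:regret}
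\end{align}
\end{theorem}

Our $\eps$ is their $\eps(\delta/(2n),m)$. Their pseudo-regret bound is \eqref{eq:pseudo} with the positive term $\langle\mu^*,\sqrt{(\log(2/\delta)+\log(1/\mu^*))/2}\rangle$ added to $\sqrt{\log(A)/2}$.

The following lemma replaces their exploration term and both of their noise terms. It is proved in Appendix~\ref{app:noise} by applying \eqref{eq:azuma} to the total costs of the phases.

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{a2}, for any estimator and any $\eta$, with probability at least $1-\delta/2$,
\[
\Regret_T\le\frac Tn\sum_{i=1}^n(\lambda_{\pi_i}-\lambda^*)+2nm(s'+1+K)+T\sqrt{\frac{8\log(8/\delta)}n}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define $L_i(f)=\langle\mu^*\otimes\pi_i-\nu^*,f\rangle$. One transition from $\nu^*$ produces a state with law $\mu^*$, so $\nu^{*\top}H_{\pi_i}=(\mu^*\otimes\pi_i)^\top$. Averaging \eqref{eq:bellman} under $\nu^*$ therefore gives $L_i(Q_{\pi_i})=\lambda_{\pi_i}-\lambda^*$.

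Consider an outcome on which each $\widehat Q_i$ takes values in an interval of length $B$. Since $\pi_{i+1}(a|x)\propto\pi_i(a|x)e^{-\eta\widehat Q_i(x,a)}$, Hoeffding's lemma applied to the normalizing constant gives
\[
\log\frac{\pi_{i+1}(a|x)}{\pi_i(a|x)}
\ge\eta\Big(\sum_b\pi_i(b|x)\widehat Q_i(x,b)-\widehat Q_i(x,a)\Big)-\frac{\eta^2B^2}8 .
\]
As $\pi_1$ is uniform, the left sides sum over $i\le n$ to at most $\log A$. The $\nu^*$-average of the bracket is $L_i(\widehat Q_i)$. Hence, for every $\eta>0$,
\begin{equation}\label{eq:path}
\frac1n\sum_{i=1}^n(\lambda_{\pi_i}-\lambda^*)
\le\frac{\log A}{\eta n}+\frac{\eta B^2}8+\frac1n\sum_{i=1}^nL_i(Q_{\pi_i}-\widehat Q_i).
\end{equation}

With probability at least $1-\delta/2$, the hypotheses hold in all phases. Then we can take $B=Q_{\max}$, and each term of the last sum is at most $2\eps$ by Cauchy--Schwarz. For the stated $\eta$, the right side of \eqref{eq:path} is thus at most $2\eps+Q_{\max}\sqrt{\log(A)/(2n)}$. Multiplying by $nms\le T$ proves \eqref{eq:pseudo}, and Lemma~\ref{lem:noise} gives \eqref{eq:regret}.
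\end{proof}

If $\eps=O(\eps_0+\sqrt{\log(2n/\delta)/m})$, as ALSW assume, then \eqref{eq:regret} is $\widetilde O(\eps_0T+T/\sqrt m+T/\sqrt n+nm(s'+1))$. The schedule \eqref{eq:schedule} gives their main result:
\[
\Regret_T=\widetilde O(T^{4/5}+\eps_0T).
\]

\section{Least-squares Monte Carlo estimation on a single trajectory}\label{sec:ls}

We now turn to the estimator of ALSW. In block $j$ of phase $i$, let $c_0=c(z_{ij})$ and let $c_1,\dots,c_s$ be the costs of the rollout. The last cost serves as an estimate of $\lambda_{\pi_i}$.\footnote{The displayed definition of the return in Section~4 of ALSW is incomplete. We follow their surrounding text and the proof of their Lemma~4.1.} With $\psi_{ij}=\psi(z_{ij})$, set
\[
y_{ij}=\sum_{k=0}^{s-1}(c_k-c_s),\qquad
\widehat w_i\in\operatorname*{argmin}_w\sum_{j=1}^m(y_{ij}-\psi_{ij}^\top w)^2,\qquad
\widehat Q_i=\Psi\widehat w_i .
\]

The best fit to $Q_\pi$ under $\nu$ has weights $w_\pi=\Sigma^{-1}\E_\nu[\psi Q_\pi]$, so $\norm{w_\pi}\le(K+2)/\sigma$. Its residual $r_\pi=Q_\pi-\Psi w_\pi$ satisfies $\E_\nu[\psi r_\pi]=0$. ALSW define the approximation error as $\eps_0=\sup_\pi\norm{r_\pi}_\nu$. Theorem~\ref{thm:main} measures errors under $\mu^*$ instead, and they leave the change of measure implicit. To make it explicit, let
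\[
\eps_*=\sup_\pi|\langle\mu^*\otimes\pi-\nu^*,r_\pi\rangle|,
\qquad
\xi=e^{-s'/\kappa}\sup_\pi\norm{r_\pi}_\infty .
\]
The first quantity is a transfer error in the sense of \citet{agarwal}. The second accounts for the finite length of the exploration segments. Assumption~\ref{a1} gives $\mu_e>0$, and both are at most problem-dependent multiples of $\eps_0$:
\begin{equation}\label{eq:transfer}
\eps_*\le\eps_0\Big(2A\sum_x\frac{\mu^*(x)^2}{\mu_e(x)}\Big)^{1/2},
\qquad
\xi\le\eps_0\,T^{-1/\kappa}\Big(\frac A{\min_x\mu_e(x)}\Big)^{1/2}.
\end{equation}
The first bound is Cauchy--Schwarz with $\sum_a(\pi(a|x)-\pi^*(a|x))^2\le2$. The second uses $s'\ge\log T$ and $\nu(z)r_\pi(z)^2\le\eps_0^2$.

\subsection{Value estimation}\label{sec:val}

In this subsection Assumptions~\ref{a1}--\ref{a3} hold, the schedule is \eqref{eq:schedule}, and $\eta=\eta_0/\sqrt n$ for an arbitrary constant $\eta_0>0$. This includes the learning rate of ALSW. Put $\ell=\log(T/\delta)$. The letter $C$ and the symbol $\lesssim$ refer to constants that depend only on $d,A,\kappa,\sigma,\eta_0$. In the two lemmas we assume that $T$ exceeds such a constant and that $\ell\le T^{1/5}$.

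Let $\cH_{ij}$ be the learner's history up to and including $z_{ij}$. Let $\nu_i$ be the law of the pair obtained by starting from $\mu_{\pi_i}$, following $\pi_e$ for $s'$ steps, and drawing a uniform action. The first lemma says that a long rollout both removes the bias of the return and forgets where it began.

\begin{lemma}\label{lem:rollout}
We have $|\E[y_{ij}\mid\cH_{ij}]-Q_{\pi_i}(z_{ij})|\lesssim1/T$. For $j<m$, the law of $z_{i,j+1}$ given $\cH_{ij}$ is within $C/T$ of $\nu_i$ in the norm $\norm{\cdot}_1$.
\end{lemma}

A return can have standard deviation of order $s$, and $s/\sqrt m\to1$. Consequently the error bound $O(m^{-1/2})$ in Lemma~4.2 of ALSW does not hold with a constant independent of $s$; Appendix~\ref{app:examples} has a one-state example. However, \eqref{eq:path} needs only bounded estimates and a small \emph{signed average} of the errors.

\begin{lemma}\label{lem:ls}
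With probability at least $1-\delta/2$,
\[
\max_i\norm{\widehat Q_i}_\infty\lesssim\sqrt\ell
\qquad\text{and}\qquad
\frac1n\sum_{i=1}^nL_i(Q_{\pi_i}-\widehat Q_i)\le\eps_*+C\xi+C\ell\,T^{-1/5}.
\]
\end{lemma}

Appendix~\ref{app:ls} proves both lemmas. They yield the regret bound with no hypothesis on the estimation error.

\begin{theorem}\label{thm:ls}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, \eealg with LSMC satisfies
\[
\Regret_T\le CT^{4/5}\log(T/\delta)+(\eps_*+C\xi)T .
\]
By \eqref{eq:transfer}, this is $\widetilde O(T^{4/5}+\eps_0T)$.
\end{theorem}

\begin{proof}
If $T$ is below a constant or $\ell>T^{1/5}$, the claim follows from $\Regret_T\le2T$. Otherwise, insert Lemma~\ref{lem:ls} into \eqref{eq:path}, with $B\lesssim\sqrt\ell$ and $\eta=\eta_0T^{-1/5}$, and apply Lemma~\ref{lem:noise}.
\end{proof}

ALSW analyze LSMC as if each regression state were a fresh sample from $\mu_e$. In that model the same proof applies with $\nu_i=\nu$ and $\xi=0$. On a single trajectory it also applies with $s'=\lceil\kappa\log T\rceil$, in which case $\xi\lesssim1/T$.

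\subsection{Comparison with existing work}

We claim no novelty for \eqref{eq:path}. It combines the performance difference identity \citep{cao} with the analysis of exponential weights \citep{cbl}, as in \citet{evendar}. \citet{agarwal} give a discounted form with a signed error term. Because the inequality holds outcome by outcome, the union bound over states in \citet{politex} and \citet{lazic} can be omitted.

The main simplification is Lemma~\ref{lem:noise}. For this step, ALSW and \citet{hao} rely on the Markov chain concentration lemma of \citet{politex}. \citet{lazic} sharpen that lemma using the slow change of the policies. The shortest alternative we know builds a step-by-step martingale from the Bellman equation \citep{glynn}. That route corrects every cost by a value function of the policy being played, and collects boundary terms at each switch. Lemma~\ref{lem:noise} works with the raw phase totals, in the way episode returns are commonly treated in finite-horizon problems. It does not recover the separate noise bounds in Lemma~3.2 of ALSW, and the regret bound does not need them.

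The idea that estimation errors cancel across phases appears in \citet{wei}, in expectation, and in \citet{lazic}, with high probability. \citet{naskar} likewise keep the bias of each update signed. The first two papers obtain $\widetilde O(\sqrt T)$ regret, assuming exactly linear action-values and excitation by every policy. \citet{lazic} use nearly independent blocks of data and treat action-value and state-value errors separately. We apply $L_i$ before averaging. Since $L_i$ is determined before phase $i$ begins, one scalar martingale covers both errors.

\section{Discussion}

The regret bound of \eealg follows from the Bellman equation, a telescoping sum, and the Azuma--Hoeffding inequality applied to phases. The last step gives nothing below $T/\sqrt n$, which is the scale already set by exponential weights. The same allowance lets the noisy LSMC estimator achieve the rate $T^{4/5}$.

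Theorem~\ref{thm:main} has no constant measuring the mismatch between $\mu^*$ and $\mu_e$. One appears in \eqref{eq:transfer} because $\eps_0$ is there measured under $\mu_e$. Appendix~\ref{app:examples} shows that under Assumptions~\ref{a1}--\ref{a3} some constant beyond $d,A,\kappa,\sigma$ is necessary. ALSW do not specify their constants, and we leave open whether their stronger form of Assumption~\ref{a3} allows this one to be removed.

\appendix

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\begin{proof}
Let $X_i$ and $X_i^*$ be the total costs of the learner and the baseline during phase $i$, so that $|X_i|,|X_i^*|\le T/n$. By \eqref{eq:mix}, following a policy $\pi$ for $k$ steps from any start has expected cost within $K$ of $k\lambda_\pi$. This applies to each rollout, and to the whole phase of the baseline. Each of the other $m(s'+1)$ steps of the learner costs at most $1\le\lambda_{\pi_i}+2$. Conditioning each trajectory on its own past before phase $i$, we get
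\[
\E[X_i\mid\text{past}]\le\frac Tn\lambda_{\pi_i}+mK+2m(s'+1),
\qquad
\E[X_i^*\mid\text{past}]\ge\frac Tn\lambda^*-K .
\]
Since $\Regret_T=\sum_iX_i-\sum_iX_i^*$, it remains to apply \eqref{eq:azuma} to each sum with failure probability $\delta/4$.
\end{proof}

\section{Proofs of Section~\ref{sec:val}}\label{app:ls}

\begin{proof}[Proof of Lemma~\ref{lem:rollout}]
Condition on $\cH_{ij}$, which fixes $\pi_i$ and $z_{ij}$. Let $\gamma_k$ be the term with index $k$ in the series defining $Q_{\pi_i}(z_{ij})$. Then $c_k$ has conditional mean $\lambda_{\pi_i}+\gamma_k$ for $0\le k\le s$, so
\[
\big|\E[y_{ij}\mid\cH_{ij}]-Q_{\pi_i}(z_{ij})\big|
=\Big|s\gamma_s+\sum_{k\ge s}\gamma_k\Big|\le(2s+K)e^{-(s-1)/\kappa}.
\]
The state reached at the end of the rollout has a law within $2e^{-s/\kappa}$ of $\mu_{\pi_i}$. Passing both distributions through the exploration segment and the uniform action cannot increase this distance. Both bounds are $\lesssim1/T$, because $T^{1/5}/2\le s\le T^{1/5}$ for large $T$.
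\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ls}]
Let $\Delta_i=\widehat w_i-w_{\pi_i}$ and $\zeta_{ij}=y_{ij}-Q_{\pi_i}(z_{ij})$. Note that $|\zeta_{ij}|\lesssim s\le\sqrt m$, and that $\norm{w_\pi}$, $\norm{r_\pi}_\infty$ and $\xi$ are all $\lesssim1$. The normal equations read $\widehat\Sigma_i\Delta_i=g_i+h_i$, where
\[
\widehat\Sigma_i=\frac1m\sum_j\psi_{ij}\psi_{ij}^\top,\qquad
g_i=\frac1m\sum_j\psi_{ij}\zeta_{ij},\qquad
h_i=\frac1m\sum_j\psi_{ij}r_{\pi_i}(z_{ij}).
\]
By \eqref{eq:mix} for $\pi_e$, we have $\norm{\nu_i-\nu}_1\le2e^{-s'/\kappa}$, which is at most $\sigma/2$ for large $T$. Therefore
\[
\Sigma_i:=\E_{\nu_i}[\psi\psi^\top]\succeq(\sigma/2)I,
\qquad
\norm{\E_{\nu_i}[\psi r_{\pi_i}]}\le2\xi .
\]

\emph{Concentration.} We apply \eqref{eq:azuma} to every entry of $\widehat\Sigma_i$, $h_i$ and $g_i$, and to
\[
M:=\frac1n\sum_iL_i(\Psi\Sigma_i^{-1}g_i)
=\frac1{nm}\sum_{i,j}L_i(\Psi\Sigma_i^{-1}\psi_{ij})\,\zeta_{ij}.
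\]
The filtration consists of the $\cH_{ij}$ in time order, followed by the full history. Lemma~\ref{lem:rollout} supplies the conditional means.
\begin{itemize}
\item In $\widehat\Sigma_i$ and $h_i$ the summands are bounded by a constant. For $j\ge2$, their means given $\cH_{i,j-1}$ are within $C/T$ of their means under $\nu_i$. The term $j=1$ contributes at most $C/m$.
\item In $g_i$ and $M$ the coefficient of $\zeta_{ij}$ is $\cH_{ij}$-measurable and bounded by a constant, since $|L_i(\Psi v)|\le2\norm v$. The variable $\zeta_{ij}$ is measurable with respect to the next history, and $|\E[\zeta_{ij}\mid\cH_{ij}]|\le C/T$.
\end{itemize}
Put $\rho=\sqrt{\ell/m}=\sqrt{\ell/n}\le T^{-1/10}$. A union bound over these $n(d^2+2d)+1$ averages shows that, with probability at least $1-\delta/2$, for all $i$,
\[
\norm{\widehat\Sigma_i-\Sigma_i}\lesssim\rho,\qquad
\norm{h_i}\lesssim\xi+\rho,\qquad
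\norm{g_i}\lesssim s\rho\le\sqrt\ell,\qquad
|M|\lesssim s\sqrt{\frac\ell{nm}}\le\rho .
\]

\emph{Conclusion.} On this event $\widehat\Sigma_i\succeq(\sigma/4)I$ for large $T$. Hence $\norm{\Delta_i}\lesssim\sqrt\ell$, which proves the first claim. Rearranging the normal equations gives
\[
\norm{\Delta_i-\Sigma_i^{-1}g_i}
=\norm{\Sigma_i^{-1}\big(h_i+(\Sigma_i-\widehat\Sigma_i)\Delta_i\big)}
\lesssim\xi+\rho\sqrt\ell .
\]
Since $Q_{\pi_i}-\widehat Q_i=r_{\pi_i}-\Psi\Delta_i$, it follows that
\[
\frac1n\sum_iL_i(Q_{\pi_i}-\widehat Q_i)\le\eps_*+|M|+C(\xi+\rho\sqrt\ell).
\]
As $|M|\lesssim\rho\le\rho\sqrt\ell=\ell\,T^{-1/5}$, this is the second claim.
\end{proof}

\section{Two examples}\label{app:examples}

These examples explain the form of Section~\ref{sec:ls}. No proof above depends on them.

\paragraph{The error in one phase need not vanish.}
Take one state, two actions with costs $\pm1$, and $\psi\equiv1$. The first policy is uniform, so $w_{\pi_1}=0$. The returns $y_{1j}$ are independent and identically distributed, with mean zero, variance $s^2+s$, and $|y_{1j}|\le2s$. Their average is $\widehat w_1$. Under \eqref{eq:schedule} we have $s^2/m\to1$, so by the Lindeberg central limit theorem $\widehat w_1-w_{\pi_1}$ converges in law to a standard normal variable.

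\paragraph{The change of measure has a price.}
Take two states and two actions. From either state, the next state is $2$ with probability $p\in(0,1/2]$ after action $1$, and with probability $1/2$ after action $2$. The only nonzero cost is $c(2,2)=-1$. Let $\pi_e$ always play action $1$, let $\psi(1,1),\psi(1,2)$ be the standard basis of $\mathbb R^2$, and let $\psi(2,\cdot)=0$. Assumptions~\ref{a1}--\ref{a3} hold with $\kappa=1/\log2$ and $\sigma=1/4$, and $\eps_0\le(K+2)\sqrt p$.

Every $\pi_i$ is uniform in state $2$, so after the first step the learner's expected cost per step is at least $-1/4$. Always playing action $2$ achieves $-1/2$. The expected regret is therefore at least $T/4-O(1)$ for every $p$, while $\eps_0\to0$ as $p\to0$.

\end{document}
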